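\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\gmr}{\operatorname{gmr}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{THE GENERIC MINIMAL RANK PROBLEM: COUNTING ENTRIES IS RIGHT UP TO A FACTOR $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a partial matrix with generic entries in an algebraically closed field, in which every $p\times q$ submatrix with $p,q\ge r$ has at most $r(p+q-r)$ specified entries. This count is necessary for a completion of rank $r$. We show that it guarantees a completion of rank at most $\lceil 3r/2\rceil$, and that for $r\neq3,5,7$ the worst case is exactly $\lfloor 3r/2\rfloor$.
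\end{abstract}

\noindent{\bf MR Classification:} 15A83, 15A03, 52C25, 94B05.

\section{Introduction}

This paper concerns the following question.

\medskip
{\it Suppose that no submatrix of a generic partial matrix has more specified entries than a rank $r$ matrix of that size has parameters. How large can the minimal rank of a completion be?}
\medskip

The question goes back to the generic minimal rank problem of Ingerman and Strang, recorded by Woerdeman \cite{W}. They asked whether rank $r$ can always be reached, and proved this for $r=1$. Their formulation counts entries in square submatrices, and asks of the data only that the fully specified submatrices have full rank. Woerdeman gave a $4\times4$ counterexample with $r=2$. It depends on special data, as generic complex data on the same pattern do have a rank $2$ completion \cite[Example 3.1]{BBS}.

We take the data to be generic, and we count entries in rectangular submatrices as well. (Counting square submatrices only misses obvious obstructions; that version is settled in Proposition \ref{square}.) Let $\F$ be an algebraically closed field, and let $J\subset\{1,\ldots,m\}\times\{1,\ldots,n\}$ be the {\it pattern} of specified positions. The {\it generic minimal rank} $\gmr(J)$ is the least $R$ such that all partial matrices in some nonempty Zariski open subset of $\F^J$ have a completion of rank at most $R$. We call $J$ {\it $r$-sparse} if
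\begin{equation}\label{count}
|J\cap(I\times I')|\le r(|I|+|I'|-r)\qquad\text{whenever } |I|,|I'|\ge r .
\end{equation}
Comparing dimensions shows that $\gmr(J)\le r$ implies (\ref{count}). Our main result is the following converse.

\begin{theorem}\label{main}
Let $\F$ be algebraically closed, of any characteristic, and let $r\ge1$. If $r\ne3,5,7$, then
$$\max\{\gmr(J): J \text{ is $r$-sparse}\}=\lfloor 3r/2\rfloor ,$$
where the maximum is over patterns of all sizes. For $r=3,5,7$ the maximum is $\lfloor 3r/2\rfloor$ or $\lceil 3r/2\rceil$.
\end{theorem}

Condition (\ref{count}) is known in rigidity theory as the bipartite Laman condition \cite{KNN}, and in coding theory as regularity of an erasure pattern \cite{GHK}. It was conjectured in \cite{GHK} to characterize the patterns that tensor codes can correct. A $2$-sparse $5\times5$ pattern with generic minimal rank $3$ shows that it does not; see \cite[Example 5.5]{KNN} and \cite{HPYW}. The generic minimal rank is understood in several special situations: rank $2$ \cite{B}, corank at most $3$ \cite{BDGGL}, and bipartite chordal patterns \cite[Theorem 5.3]{BBS}. For arbitrary $r$-sparse patterns, the best earlier upper bound that we know of is $2r-1$. It is obtained by deleting rows and columns with few specified entries one at a time (\cite[Lemma 3.7]{KNN}, \cite[Corollary 4.5]{BBS}).

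The idea of the proof is as follows. A minimal $r$-sparse pattern that cannot be completed to rank about $3r/2$ carries a unique stress, and has many infinitesimal flexes. In Section 2 we differentiate the stress and so turn flexes into operators on its row space. In Section 3 we place these operators in a chain of algebras. The central idempotents of each algebra cover the pattern by submatrices, and (\ref{count}), applied to these submatrices, limits the number of flexes. Section 4 derives a contradiction. The matching example is in Section 5.

\section{Stresses and their derivatives}

Fix $R\ge1$. Let $X=(x_{ia})$ and $Y=(y_{jb})$ be $m\times R$ and $n\times R$ matrices of independent variables, with columns $x_a$ and $y_b$. Put $L=\F(X,Y)$, and let $\Omega$ be an algebraic closure of $L$. Spans and dimensions are taken over $\Omega$ unless stated otherwise. Orthogonality refers to the bilinear form $u\cdot c=\sum u_ic_i$, the entrywise product is written $u\circ c$, and $e_i$ denotes a standard basis vector. The {\it support} of a subspace is the set of coordinates that do not vanish identically on it.

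An {\it $R$-stress} of $J$ is a matrix $\omega\in L^{m\times n}$ that vanishes outside $J$ and satisfies
\begin{equation}\label{stress}
X^T\omega=0,\qquad \omega Y=0 .
\end{equation}
A {\it flex} is a pair $(U,V)\in L^{m\times R}\times L^{n\times R}$ such that $UY^T+XV^T$ vanishes on $J$. These notions come from \cite{SC} and \cite{KNN}. The flexes form the kernel of the Jacobian of the map $(X,Y)\mapsto (XY^T)|_J$, and the stresses form the annihilator of its range. If there is no nonzero $R$-stress, then this map is dominant, so $\gmr(J)\le R$. Any $R$ rows of $X$, or of $Y$, are linearly independent. Hence a nonzero vector orthogonal to all $x_a$, or to all $y_b$, has more than $R$ nonzero entries.

The upper bound in Theorem \ref{main} will follow from the next result.

\begin{theorem}\label{free}
Let $r,h\ge1$ be integers such that either $r\le 2h$, or $r=2h+1$ and $h\ge4$. Put $R=r+h$. Then an $r$-sparse pattern has no nonzero $R$-stress.
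\end{theorem}

Suppose that Theorem \ref{free} fails. Take a nonzero stress $\omega$ with minimal support, replace $J$ by this support, and discard the empty rows and columns. Then $J$ is still $r$-sparse, $\omega$ is nonzero at every position of $J$, and
\begin{equation}\label{unique}
\text{every $R$-stress of $J$ belongs to } L\omega .
\end{equation}
We keep these assumptions until the proof is completed in Section 4. Let $C\subset\Omega^m$ and $D\subset\Omega^n$ be the column spaces of $\omega$ and $\omega^T$, and let $\rho$ be their common dimension.

For $u\in L^m$ and $v\in L^n$ define the square matrices
$$\nabla_a u=\Big(\frac{\partial u_l}{\partial x_{ia}}\Big)_{i,l=1}^m,\qquad
\nabla'_b v=\Big(\frac{\partial v_l}{\partial y_{jb}}\Big)_{j,l=1}^n .$$
We also use two families of additive operators on matrices $M\in L^{m\times n}$:
\begin{equation}\label{ops}
M\mapsto\sum_{j}\eta_j\frac{\partial M}{\partial y_{jb}}\quad(\eta\in D^\perp\cap L^n),
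\qquad
M\mapsto Me_je_j^T+\sum_b y_{jb}\frac{\partial M}{\partial y_{jb}} .
\end{equation}
Call $M$ {\it adapted} if each of these operators maps $M$ into $LM$.

\begin{lemma}\label{deriv}
The stress $\omega$ is adapted. If $M$ is adapted, $D'$ is the column space of $M^T$, and $v\in L^n$ is orthogonal to $D'$, then $(\nabla'_bv)D'\subset D$ for all $b$, and
\begin{equation}\label{eulerD}
v\circ c=\sum_{b=1}^R y_b\circ(\nabla'_bv)c,\qquad c\in D'.
\end{equation}
\end{lemma}

{\bf Proof.} The operators (\ref{ops}) preserve both vanishing outside $J$ and the equation $X^TM=0$. Differentiating $\omega Y=0$ gives $(\partial\omega/\partial y_{jb})Y=-\omega e_je_b^T$. So the images of $\omega$ under the two operators, multiplied on the right by $Y$, are $-\omega\eta e_b^T=0$ and $\omega e_je_j^TY-\omega e_j\sum_by_{jb}e_b^T=0$. Both images are therefore stresses, and (\ref{unique}) applies.

Next let $c$ be a column of $M^T$. Differentiating $v\cdot c=0$ gives
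\begin{equation}\label{swap}
\big((\nabla'_bv)c\big)_j=-v\cdot\frac{\partial c}{\partial y_{jb}} .
\end{equation}
Multiply by $\eta_j$ and sum over $j$. As $M$ is adapted, we get $\eta\cdot(\nabla'_bv)c=0$ for all $\eta\in D^\perp\cap L^n$, so $(\nabla'_bv)c\in D$. Now multiply (\ref{swap}) by $y_{jb}$ and sum over $b$. Since $\sum_by_{jb}\,\partial c/\partial y_{jb}\in-c_je_j+Lc$, the result is $v_jc_j$. This proves (\ref{eulerD}). $\square$

\medskip
In particular, for $v\in D^\perp\cap L^n$ we have an operator $T'_b(v)=(\nabla'_bv)|_D\in\End(D)$. By (\ref{swap}) it depends $L$-linearly on $v$, so $T'_b$ extends to a linear map $D^\perp\to\End(D)$. Interchanging rows and columns, we get linear maps $T_a:C^\perp\to\End(C)$, given by $T_a(u)=(\nabla_au)|_C$ for $u\in C^\perp\cap L^m$, such that
\begin{equation}\label{eulerC}
u\circ c=\sum_{a=1}^R x_a\circ T_a(u)c,\qquad u\in C^\perp,\ c\in C .
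\end{equation}

The stress links the two sides. For $S\in\End(D)$ there is a unique $S^*\in\End(C)$ with $S^*\omega=(S\omega^T)^T$. The map $S\mapsto S^*$ is a linear bijection that reverses products.

\begin{lemma}\label{flex}
Let $(U,V)$ be a flex, with columns $u_b$ and $v_a$. Then $u_b\in C^\perp$, $v_a\in D^\perp$, and
$$T_a(u_b)=-T'_b(v_a)^*,\qquad 1\le a,b\le R .$$
\end{lemma}

{\bf Proof.} Every $M$ that vanishes outside $J$ satisfies
$$\sum_k u_k^TMy_k+\sum_k x_k^TMv_k=0 .$$
Put $\partial=\partial/\partial x_{ia}$ and $\partial'=\partial/\partial y_{jb}$. Taking $M=\partial\omega$ and using the derivative of (\ref{stress}) gives $e_i^T\omega v_a=0$. Likewise $M=\partial'\omega$ gives $u_b^T\omega e_j=0$. This proves the first two claims.

For $M=\partial\partial'\omega$, differentiating (\ref{stress}) twice gives
$$MY=-(\partial\omega)e_je_b^T,\qquad X^TM=-e_ae_i^T\partial'\omega .$$
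Hence $u_b^T(\partial\omega)e_j+e_i^T(\partial'\omega)v_a=0$. By (\ref{swap}) and its analogue for $\nabla_a$, this says that the $(i,j)$ entry of $T_a(u_b)\omega+(T'_b(v_a)\omega^T)^T$ is zero. $\square$

\medskip
The first two claims are a form of the standard stress kernel argument in global rigidity \cite{C,GHT}. Operators similar to $T_a(u)$ appear in the study of degenerate Gauss maps \cite{AG}. The identities (\ref{eulerD}) and (\ref{eulerC}) reflect the fact that a pattern is unchanged by scaling rows and columns.

\section{A chain of algebras}

Let us recall some facts about a finite dimensional algebra $\cB$ with identity over an algebraically closed field; see \cite{P}. A nonzero idempotent $F$ is primitive exactly when $F\cB F$ is the sum of the scalar multiples of $F$ and a nilpotent ideal. All decompositions of $1$ into primitive orthogonal idempotents have the same number $t(\cB)$ of terms, and $t(\cB)$ is the sum of the dimensions of the nonisomorphic simple $\cB$-modules. We put $s(\cB)=\dim\cB-t(\cB)$.

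If $\cB\subset\cB'$ have the same identity, then
\begin{equation}\label{mono}
t(\cB)\le t(\cB'),\qquad s(\cB)\le s(\cB').
\end{equation}
Indeed, refine a primitive decomposition of $1$ in $\cB$ to one in $\cB'$, and let $\mathcal T$ be the span of the latter. The algebra $\mathcal T\cap\cB$ is spanned by orthogonal idempotents, so it has dimension $t(\cB)$. Thus $\dim\cB'\ge\dim\cB+t(\cB')-t(\cB)$.

\begin{lemma}\label{inj}
Let $H$ be a nonzero subspace of a coordinate space over $\Omega$, and let $\cB\subset\End(H)$ be an algebra containing $1$. There is a subspace $\cN\subset\cB$ of codimension at most $t(\cB)$, with $1\notin\cN$, that has the following property. If vectors $u,z_1,\ldots,z_k$ and operators $S_1,\ldots,S_k\in\cN$ satisfy
$$u\circ c=\sum_{a=1}^kz_a\circ S_ac\qquad\text{for all }c\in H,$$
then $u$ vanishes on the support of $H$.
\end{lemma}

{\bf Proof.} Take a composition series $0=H_0\subset H_1\subset\cdots\subset H$ of the $\cB$-module $H$. Identify each factor with one of the nonisomorphic simple modules $Q_1,Q_2,\ldots$. For $i$ in the support of $H$, let $H_l$ be the first term on which the $i$th coordinate is not identically zero. That coordinate induces a nonzero functional on $H_l/H_{l-1}$, and hence on one of the $Q_\nu$. Choose nonzero vectors $q_\nu\in Q_\nu$ outside the kernels of these finitely many functionals, and put
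$$\cN=\{S\in\cB: Sq_\nu=0\text{ for all }\nu\}.$$
Then $1\notin\cN$, and the codimension of $\cN$ is at most $\sum\dim Q_\nu=t(\cB)$.

Given $i$, with $l$ and $\nu$ as above, lift $q_\nu$ to $c\in H_l$. Then $c_i\ne0$, while $S_ac\in H_{l-1}$ has $i$th coordinate zero. So $u_i=0$. $\square$

\medskip
For a set $I$ of at least $R$ rows, let $Z(I)$ be the space of vectors $c\in\Omega^m$ supported in $I$ with $X^Tc=0$. It has dimension $|I|-R$ and a basis in $L^m$. A vector is orthogonal to $Z(I)$ exactly when it agrees on $I$ with $X\lambda$ for some $\lambda\in\Omega^R$. The next lemma is essentially Whiteley's theorem on liftings of generic pictures \cite{Wh}. We include a short proof.

\begin{lemma}\label{merge}
Let $(I_P)$ be a finite family of sets of more than $R$ rows each. The indices $P$ can be partitioned into classes $\pi$ so that, with $I_\pi=\bigcup_{P\in\pi}I_P$,
$$\sum_PZ(I_P)=\bigoplus_\pi Z(I_\pi).$$
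\end{lemma}

{\bf Proof.} Let $Z$ be the left hand side. Among the partitions with $Z(I_\pi)\subset Z$ for all $\pi$, choose one with the fewest classes. Clearly $\sum Z(I_\pi)=Z$. If the sum is not direct, take a relation $\sum c_\pi=0$ with nonzero $c_\pi\in Z(I_\pi)\cap L^m$ that involves as few classes as possible. Every linear relation among these $c_\pi$ then has all its coefficients equal.

Let $u\in Z^\perp$, and write $u=X\lambda_\pi$ on $I_\pi$. The vector $\partial c_\pi/\partial x_{ia}$ is supported in $I_\pi$, and $X^T\partial c_\pi/\partial x_{ia}=-(c_\pi)_ie_a$. Therefore
$$0=u\cdot\sum_\pi\frac{\partial c_\pi}{\partial x_{ia}}=-\sum_\pi(\lambda_\pi)_a(c_\pi)_i\qquad\text{for all }i,a .$$
So the vectors $\lambda_\pi$ of the classes involved coincide, and $u$ is orthogonal to $Z(\bigcup I_\pi)$, the union being over those classes. These classes can thus be merged, a contradiction. $\square$

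\medskip
We now define the chain. For $0\le b\le R$ put $L_b=\F(X,y_1,\ldots,y_b)$, and let $\Omega_b$ be its algebraic closure in $\Omega$. As $L$ is purely transcendental over $L_b$, the fields $L$ and $\Omega_b$ are linearly disjoint over $L_b$. Expanding in a basis of $\Omega_b$ over $L_b$ gives the following principle.

\begin{quote}
$(*)$ A solution over $\Omega_b$ of a homogeneous linear system with coefficients in $L$ is an $\Omega_b$-linear combination of solutions over $L_b$.
\end{quote}

Let $D_b$ be the smallest subspace that contains $D$ and has a basis in $\Omega_b^n$. By $(*)$, the space $D_b^\perp$ is spanned by $D^\perp\cap L_b^n$. Put
$$\varphi_b=\dim D_b^\perp=n-\dim D_b,\qquad\text{so that }\varphi_R=n-\rho .$$

Consider the $n\times n$ matrices over $\Omega_b$ that map $D$ into itself. By minimality of $D_b$, such a matrix maps $D_b$ into itself, and it vanishes on $D_b$ if it vanishes on $D$. Let $\cA_b$ be the $\Omega_b$-algebra of their restrictions to $D_b$. Let $\cB_b\subset\End(D)$ be the $\Omega$-span of their restrictions to $D$. Then $\cB_0\subset\cB_1\subset\cdots\subset\cB_R$ are algebras containing $1$. We write
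$$t_b=t(\cB_b),\qquad s_b=s(\cB_b),\qquad d_b=t_b+s_b=\dim\cB_b .$$
Note that $t_b\le\rho$. Finally, for a subspace $\cE\subset\End(D)$ put
$$K[\cE]=\{u\in C^\perp: T_a(u)\in\cE^*\text{ for }a=1,\ldots,R\},$$
where $\cE^*=\{S^*:S\in\cE\}$.

The next proposition is the only place where sparsity is used.

\begin{proposition}\label{key}
Put $G=m+n-|J|/r$ and $W_b=(h+b)t_b+rs_b-\varphi_b$. Then
$$\dim K[\cB_b]\le G+W_b,\qquad 0\le b\le R .$$
\end{proposition}

{\bf Proof.} Write $t=t(\cA_b)$, and let $F_1,\ldots,F_t$ be primitive orthogonal idempotents of $\cA_b$ with sum $1$. Their restrictions to $D$ are nonzero. They are primitive in $\cB_b$, since $F_k\cB_bF_k$ is spanned by $F_k$ and a nilpotent ideal. Hence $t=t_b$.

Join $k$ and $l$ by an edge if $k\neq l$ and $F_k\cA_bF_l\ne0$ or $F_l\cA_bF_k\ne0$. Suppose that this graph has $z$ components. For each component $P$, the idempotent $E_P=\sum_{k\in P}F_k$ is central. There are at least $t-z$ edges, and a nonzero space $F_k\cA_bF_l$ remains nonzero on restriction to $D$. Since $\cB_b=\bigoplus_{k,l}F_k\cB_bF_l$, we get
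\begin{equation}\label{edges}
t-z\le s_b .
\end{equation}

{\it The rows.} Let $C_P=E_P^*C$, and let $I_P$ be its support; note that $|I_P|>R$. The algebra $E_P^*\cB_b^*\subset\End(C_P)$ has $t(E_P^*\cB_b^*)=|P|$. Let $\cN_P$ be the subspace of it provided by Lemma \ref{inj}. The requirement
$$T_a(u)|_{C_P}\in\Omega\cdot1+\cN_P\qquad\text{for all $a$ and $P$}$$
imposes at most $R(t-z)$ linear conditions on $u\in K[\cB_b]$. Suppose that it holds, say $T_a(u)|_{C_P}-(\lambda_P)_a\cdot 1\in\cN_P$. Then (\ref{eulerC}) and Lemma \ref{inj}, applied to $u-X\lambda_P$, show that $u=X\lambda_P$ on $I_P$. So $u$ is orthogonal to $\sum_PZ(I_P)$. Group the components into $z'\le z$ classes $\pi$ as in Lemma \ref{merge}. We obtain
\begin{equation}\label{rows}
\dim K[\cB_b]\le R(t-z)+m+Rz'-\sum_\pi|I_\pi| .
\end{equation}

{\it The columns.} Put $E_\pi=\sum_{P\in\pi}E_P$ and $\omega_\pi=E_\pi^*\omega$. Then $\omega=\sum\omega_\pi$, the columns of $\omega_\pi$ lie in $Z(I_\pi)$, and the column space of $\omega_\pi^T$ is $E_\pi D$. The spaces $Z(I_\pi)$ are independent and have bases in $L^m$. So this decomposition of $\omega$ is unique, and each $\omega_\pi$ has its entries in $L$.

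Each operator $\delta$ in (\ref{ops}) preserves the property of having all columns in $Z(I_\pi)$, as it does not differentiate $X$. By Lemma \ref{deriv} we have $\delta\omega=\mu\omega$ for some $\mu\in L$, and independence then forces $\delta\omega_\pi=\mu\omega_\pi$. Thus every $\omega_\pi$ is adapted.

Let $I'_\pi$ be the support of $E_\pi D$; again $|I'_\pi|>R$. Let $K_\pi$ be the span of the vectors $v\in L_b^n$ that are supported in $I'_\pi$ and orthogonal to $E_\pi D$. The space $E_\pi D_b$ contains $E_\pi D$ and has a basis in $\Omega_b^n$. So $(*)$, applied to the system $\omega_\pi v=0$, gives
$$\dim K_\pi\ge|I'_\pi|-\dim E_\pi D_b .$$
For $v$ as above, $\nabla'_kv$ has entries in $L_b$ and is zero for $k>b$. By Lemma \ref{deriv} it maps $E_\pi D$ into $D$. Hence $(\nabla'_kv)E_\pi$ defines an element of $\cA_b$. As $E_\pi$ is central, $(\nabla'_kv)|_{E_\pi D}$ belongs to the algebra $E_\pi\cB_b\subset\End(E_\pi D)$. Extending linearly from a basis, we obtain a map
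$$K_\pi\to(E_\pi\cB_b)^b,\qquad v\mapsto\big((\nabla'_kv)|_{E_\pi D}\big)_{k=1}^b .$$
By (\ref{eulerD}) and Lemma \ref{inj}, this map is injective even after each component is reduced modulo a subspace of codimension at most $t(E_\pi\cB_b)$. So $\dim K_\pi\le b\,t(E_\pi\cB_b)$. Summing over $\pi$ and using $D_b=\bigoplus E_\pi D_b$, we get
\begin{equation}\label{cols}
\sum_\pi|I'_\pi|\le n-\varphi_b+bt .
\end{equation}

{\it The count.} Since $\omega=\sum\omega_\pi$ is nonzero throughout $J$, the rectangles $I_\pi\times I'_\pi$ cover $J$. By (\ref{count}),
$$|J|/r\le\sum_\pi|I_\pi|+\sum_\pi|I'_\pi|-rz' .$$
Combining this with (\ref{rows}) and (\ref{cols}), and then using $z'\le z$, gives
\begin{align*}
\dim K[\cB_b]&\le G+R(t-z)+hz'+bt-\varphi_b\\
&\le G+(h+b)t+r(t-z)-\varphi_b .
\end{align*}
Now apply (\ref{edges}). $\square$

\medskip
We also need to know that a large algebra makes $\varphi_b$ grow quickly.

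\begin{lemma}\label{grow}
For $1\le b\le R$ let $\cE_b=T'_b(D_b^\perp)$. Then
$$\cB_{b-1}\subset\cE_b\subset\cB_b\qquad\text{and}\qquad\dim\cE_b\le\varphi_b-\varphi_{b-1}.$$
\end{lemma}

{\bf Proof.} If $v\in D^\perp\cap L_b^n$, then $\nabla'_bv$ has entries in $L_b$ and preserves $D$. So $\cE_b\subset\cB_b$. The map $T'_b$ vanishes on $D_{b-1}^\perp\subset D_b^\perp$, which gives the dimension bound. By $(*)$, the algebra $\cB_{b-1}$ is spanned by restrictions of matrices $S$ over $L_{b-1}$ with $SD\subset D$. For such an $S$, the vector $v=S^Ty_b$ lies in $D^\perp\cap L_b^n$, and $\nabla'_bv=S$. So $\cB_{b-1}\subset\cE_b$. $\square$

\section{The upper bound}

{\bf Proof of Theorem \ref{free}.} By (\ref{unique}), the space of flexes has dimension
\begin{equation}\label{dimflex}
R(m+n)-|J|+1=h(m+n)+rG+1
\end{equation}
over $L$. Let $\cF_b$ consist of the flexes with $u_{b+1}=\cdots=u_R=0$. Every column contains more than $R$ positions of $J$, so $\cF_0=0$. Thus (\ref{dimflex}) equals $f_1+\cdots+f_R$, where $f_b$ is the dimension of the span of $\{u_b:(U,V)\in\cF_b\}$.

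The equations defining $\cF_b$ have coefficients in $L_b$, so $\cF_b$ has a basis with entries in $L_b$. For a flex in this basis, Lemma \ref{flex} gives $v_a\in D_b^\perp$ for all $a$, and then $u_b\in K[\cE_b]$. Hence
$$f_b\le\dim K[\cE_b]\le m-\rho .$$
Put $g_b=\varphi_b-\varphi_{b-1}-d_{b-1}$. By Lemma \ref{grow} we have $0\le\dim(\cE_b/\cB_{b-1})\le g_b$. Moreover $K[\cE_b]\subset K[\cB_b]$, and $K[\cE_b]/K[\cB_{b-1}]$ embeds in $(\cE_b/\cB_{b-1})^R$. Proposition \ref{key} therefore yields two bounds,
$$f_b\le G+W_b\qquad\text{and}\qquad f_b\le G+W_{b-1}+Rg_b .$$
For $b\le r$ we average these with weights $\theta_b=b/(R+1)$ and $1-\theta_b$. For the remaining $h$ values of $b$ we use $f_b\le m-\rho$. When we compare with (\ref{dimflex}), the terms $hm$ and $rG$ cancel, leaving
$$h(n+\rho)+1\le\sum_{b=0}^rw_bW_b+R\sum_{b=1}^r(1-\theta_b)g_b .$$
Here $w_b=R/(R+1)$ for $b<r$, and $w_r=r/(R+1)$. Note that $\sum_{b=k}^rw_b=r-k+\theta_k$.

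We have $\rho\ge t_r$, and Lemma \ref{grow} gives $n=\rho+\varphi_R\ge\rho+\varphi_r+hd_r$. Consequently
\begin{equation}\label{final}
1\le\sum_{b=0}^rw_bW_b+R\sum_{b=1}^r(1-\theta_b)g_b-h\varphi_r-h^2d_r-2ht_r .
\end{equation}
We show that the right hand side is at most $0$.

Put $\tau_k=t_k-t_{k-1}$ and $\sigma_k=s_k-s_{k-1}$ for $0\le k\le r$, where $t_{-1}=s_{-1}=0$. These numbers are nonnegative by (\ref{mono}). In terms of them,
\begin{align*}
\varphi_b&=\varphi_0+\sum_{k=1}^bg_k+\sum_{k=0}^b(b-k)(\tau_k+\sigma_k),\\
W_b&=-\varphi_0-\sum_{k=1}^bg_k+\sum_{k=0}^b\big((h+k)\tau_k+(r-b+k)\sigma_k\big).
\end{align*}
So the right hand side of (\ref{final}) is a linear form in the nonnegative numbers $\varphi_0$, $g_k$, $\tau_k$ and $\sigma_k$. It suffices to check that no coefficient is positive.

The coefficient of $\varphi_0$ is $-R$. The coefficient of $g_k$ is
$$R(1-\theta_k)-(r-k+\theta_k)-h=0 .$$

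The coefficient of $\tau_k$ is
$$k(r-k)+\frac{k(h+k)}{R+1}-h(h+2)\ \le\ k(r+1-k)-h(h+2).$$
As $r\le2h+1$, the last expression is at most $0$ unless $r=2h+1$ and $k=h+1$. In that case the coefficient equals $(1+h-h^2)/(3h+2)$, which is negative since $h\ge4$.

The coefficient of $\sigma_k$ is
$$\frac{R(r-k)(r+k+1)+2rk}{2(R+1)}-h(R-k),$$
which simplifies to
$$\frac{R}{2(R+1)}\Big(r(r+1-2h)-h(h+1)-(k-h)(k-h-1)\Big).$$
A product of two consecutive integers is nonnegative, so it is enough that $r(r+1-2h)\le h(h+1)$. If $r\le2h$, the left side is at most $2h\le h(h+1)$. If $r=2h+1$, it equals $4h+2$, which is at most $h(h+1)$ for $h\ge4$.

This contradicts (\ref{final}), and the theorem is proved. $\square$

\medskip
For $r\ge2$, the upper bounds in Theorem \ref{main} follow by taking $h=\lfloor r/2\rfloor$, or $h=\lceil r/2\rceil$ when $r=3,5,7$. For $r=1$, the support of a nonzero $1$-stress contains a cycle of the associated bipartite graph, and a cycle violates (\ref{count}). So a $1$-sparse pattern has $\gmr(J)\le1$.

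We record two consequences. The first uses the doubling argument of \cite[Proposition 2.9]{BBS}.

\begin{corollary}
Let $\F$ be algebraically closed, and let $J$ be $r$-sparse. Put $R=\lfloor3r/2\rfloor$ if $r\ne3,5,7$, and $R=\lceil3r/2\rceil$ otherwise.
\begin{enumerate}
\item[(i)] Every partial matrix over $\F$ with pattern $J$, generic or not, has a completion of rank at most $2R$.
\item[(ii)] The erasure pattern $J$ is correctable in the tensor product of two generic linear codes over $\F$ with $R$ parity checks each.
\end{enumerate}
\end{corollary}

{\bf Proof.} Let $O\subset\F^J$ be a nonempty open set of partial matrices with completions of rank at most $R$. For any $A\in\F^J$ the open sets $O$ and $A-O$ meet, so $A$ is a sum of two elements of $O$. This gives (i). For (ii), the equations (\ref{stress}) are the parity checks of the tensor code, and $J$ is correctable exactly when no nonzero codeword is supported in $J$. $\square$

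\section{Sharpness}

The following example completes the proof of Theorem \ref{main}. For $r=2$ it is the $5\times5$ pattern of \cite{KNN} and \cite{HPYW}. For $r=1$ a single specified entry suffices.

\medskip
{\bf Example.} Let $r\ge2$, $h=\lfloor r/2\rfloor$ and $N=h^2+1$. Let $J$ be the pattern of
$$\begin{pmatrix}
?&B_1&B_2&\cdots&B_N\\
C_1&A_1&?&\cdots&?\\
C_2&?&A_2&\cdots&?\\
\vdots&\vdots&&\ddots&\vdots\\
C_N&?&?&\cdots&A_N
\end{pmatrix},$$
where the blocks $A_l$ are $r\times r$ and the unknown upper left block $H$ is $h\times h$.

We first check that $J$ is $r$-sparse. Take a submatrix with $\alpha$ of the first $h$ rows and $p$ other rows, and with $\beta$ of the first $h$ columns and $q$ other columns. Assume $\alpha+p\ge r$ and $\beta+q\ge r$, and by symmetry $p\le q$. The submatrix has $s+\alpha q+\beta p$ specified entries, where $s\le\min(rp,pq)$ counts those in the blocks $A_l$. Condition (\ref{count}) is equivalent to
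$$s\le r^2+(r-\beta)(p-r)+(r-\alpha)(q-r).$$
If $r\le p\le q$, the right side is at least $rp$, because $\alpha+\beta\le r$. If $p\le r\le q$, it is at least $r^2+r(p-r)=rp$. If $q\le r$, it equals
$$pq+\beta(r-p)+(\alpha+p-r)(r-q)\ge pq .$$
So $J$ is $r$-sparse.

Now let all $A_l$ be invertible, and put $S_l=B_lA_l^{-1}C_l$. Taking Schur complements, we see that a completion of rank less than $r+h$ must satisfy $\det(H-S_l)=0$ for every $l$. The tuples $(S_1,\ldots,S_N)$ that admit such an $H$ form a set of dimension at most $h^2+N(h^2-1)<Nh^2$. Since $h\le r$, every tuple of $h\times h$ matrices arises from some choice of the data. Hence generic data admit no such completion, and
$$\gmr(J)\ge r+h=\lfloor3r/2\rfloor .$$

\medskip
Next we explain why rectangular submatrices were included in (\ref{count}). If only square ones are counted, as in \cite{W}, then the elementary bound $2r-1$ cannot be improved.

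\begin{proposition}\label{square}
Among the square patterns in which every $k\times k$ submatrix with $k\ge r$ has at most $(2k-r)r$ specified entries, the largest generic minimal rank is $2r-1$.
\end{proposition}

{\bf Proof.} Suppose that a nonzero $(2r-1)$-stress has $p$ nonzero rows and $q$ nonzero columns, and put $k=\max(p,q)$. Each of these rows and columns has at least $2r$ nonzero entries. So $k\ge 2r$, and some $k\times k$ submatrix has at least $2rk$ specified entries, which is not allowed. This gives the upper bound.

For the lower bound let $r\ge2$. Take a bipartite graph of girth greater than $2r^2$ in which the $n$ columns have degree $2r-1$ and the $m$ rows have degree $(2r-1)^2$. Biregular graphs of arbitrarily large girth exist; see \cite{FLSUW}. Then $n=(2r-1)m$, so the pattern has $(2r-1)n>(2r-2)(m+n)$ positions, and its generic minimal rank exceeds $2r-2$. Add empty rows to make it square. For $k\ge r^2$, a $k\times k$ submatrix has at most $(2r-1)k\le(2k-r)r$ specified entries. For $r\le k\le r^2$ its graph is a forest, so it has at most $2k-1\le(2k-r)r$. $\square$

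\medskip
For $r=3,5,7$ and $h=(r-1)/2$, some coefficients in (\ref{final}) are positive, and our argument does not decide between the two values in Theorem \ref{main}. We expect the smaller one.

\begin{conjecture}
For $r=3,5,7$, every $r$-sparse pattern has generic minimal rank at most $\lfloor3r/2\rfloor$.
\end{conjecture}

\end{document}
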